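# Denoising in the glass phase: when does a weak hint reveal the state of a spin glass?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow and diffusion samplers rely on denoising. For spin glasses, the difficulty of denoising has been analysed above the glass transition, where a sample can be treated as a planted signal. Below the transition, an arbitrarily weak observation determines the pure state of the sample, and we ask whether this state can be found efficiently. We answer the question for spherical mixed $p$-spin models, with covariance $\xi$, at every temperature. Denoisers built from a bounded number of gradients approach the Bayes error at all noise levels if and only if $\min\{\xi''(q)^{-1/2},1-q\}$ is concave. This includes models with full replica symmetry breaking, where the Bayes overlap jumps and yet there is no hard phase. When $\xi''^{-1/2}$ is concave, the ground state itself can be reconstructed from any positive fraction of its coordinates, in time linear in the size of the Hamiltonian.

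## I. Introduction

Ghio, Dandi, Krzakala and Zdeborová [1] studied generative samplers through the problem of estimating a Gibbs sample $x_0$ from a noisy copy with signal-to-noise ratio $\gamma^2$. In their phase diagrams, a jump of the Bayes overlap comes with a region where denoising is believed to be hard. These diagrams use contiguity with a planted model, so they apply above the Kauzmann temperature $T_K$.

The authors also remark that the posterior has a single phase for almost every $\gamma$, even if the target is glassy. This suggests a question about the other side of $T_K$. There the pure states carry no extensive entropy, so any $\gamma>0$ identifies the state of $x_0$, and the overlap jumps at $\gamma=0^+$. *Does this jump also create a hard phase, or can an efficient algorithm amplify an arbitrarily weak hint?*

Our contributions are the following.

- We give a necessary and sufficient condition, valid at all temperatures, for gradient-based denoising to be Bayes optimal at every noise level. Under this condition we compute the Bayes error (Theorem 1).
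- We construct the optimal denoiser. It is a message-passing iteration whose parameters are steered so that it follows the ancestors of $x_0$ in the tree of states.
- At zero temperature, we recover the location of the ground state from any fixed amount of Gaussian or pinning information per coordinate (Theorem 2).

### A. Further related works

The closest result is due to Huang, Montanari and Pham [2], building on [3]. They denoise and sample spherical models with $\xi''(q)<(1-q)^{-2}$, and show that this condition is a barrier within the replica symmetric phase. Their analysis uses planting. Our criterion reduces to theirs in that phase, up to the case of equality, and extends it to the glass.

Dembo and Subag [4] derive the Langevin dynamics started from a one-step replica symmetry breaking sample, by conditioning on critical points. Dell'Abate and Budzynski [5] study inference with a glassy prior on sparse graphs, by the cavity method.

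Without an overlap gap, the algorithms of Subag [6] and of [7] find *some* configuration of nearly optimal energy, among many that are far apart. Denoising asks for a specified one. We borrow from [6, 8] the picture of a path along the tree of states, and from [6] the net argument of Lemma 1. The mechanism resembles threshold saturation in coupled codes [9], and optimality is proved by an area argument as in [10].

## II. Denoising the spherical mixed $p$-spin model

Write $\langle u,v\rangle=u\cdot v/N$ and $|u|^2=\langle u,u\rangle$. Fix a nonzero polynomial $\xi(q)=\sum_{p\ge2}\xi_pq^p$ with $\xi_p\ge0$, which includes the factor $1/T^2$. With independent standard Gaussian couplings $J$, set
$$H(x)=\sum_p\sqrt{\xi_p}\,N^{-(p-1)/2}\sum_{i_1,\dots,i_p}J^{(p)}_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}.$$
The target $P_0$ has density $e^{H}/Z$ with respect to the uniform probability on $\{|x|=1\}$. We observe $J$ and
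$$y=x_0+z/\sqrt t,\qquad x_0\sim P_0,\quad z\sim\mathcal N(0,I_N),\quad t=\gamma^2 .$$
The Bayes error is $\mathrm{mmse}_N(t)=\mathbb E\,|x_0-\mathbb E[x_0\mid J,y]|^2$.

A *gradient denoiser* computes
$$a_k=b'_k\,y+\sum_{l<k}c'_{kl}\nabla H(a_l),\qquad k=0,\dots,K,$$
and returns $a_K$. Here $K$ and the coefficients do not depend on $N$. This class contains gradient descent, momentum methods and spherical approximate message passing (AMP) with deterministic coefficients. Let $\mathrm{mse}_{\rm alg}(t)$ be the infimum of $\lim_N\mathbb E|a_K-x_0|^2$ over the class. The limit exists by Proposition 1.

We use two known facts. For a distribution function $\zeta$ on $[0,1]$, put
$$\phi(q)=\int_q^1\zeta,\qquad \tau(q)=\int_0^q\phi^{-2}-\xi'(q),\qquad \Theta(q)=\int_0^q\tau .$$

**Parisi formula** [11]. In probability and in mean,
$$\frac1N\log Z\to\min_\zeta\ \frac12\int_0^1\Big[\xi''\phi+\frac1\phi-\frac1{1-q}\Big]dq. \tag{1}$$
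The minimizer is unique. It is characterized by the property that $d\zeta$ is supported on the minimizers of $\Theta$. From now on $\zeta$ is this minimizer, and $q_*<1$ is the top of its support.

**Generic models** [12, Theorem 2.14 and §3.7; see 8, 11 for the sphere]. Suppose the mixture is an exponentially convergent series containing every $p\geq 2$. Let $x_0,x_1,\dots$ be independent Gibbs samples and $q_{ij}=\langle x_i,x_j\rangle$. Then $q_{01}$ converges in law to $d\zeta$, and the overlaps are asymptotically ultrametric. For continuous $F$ they satisfy the Ghirlanda–Guerra identities
$$n\,\mathbb E[\omega F(q_{0n})]-\mathbb E[\omega]\int F\,d\zeta-\sum_{j=1}^{n-1}\mathbb E[\omega F(q_{0j})]\to0, \tag{2}$$
where $\omega$ is a function of the overlaps of $x_0,\dots,x_{n-1}$. The error is controlled by the fluctuations of the $p$-spin energies, so the convergence is uniform over $|\omega|\le1$.

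## III. Phase diagram of the tilted measure at all temperatures

Let $\psi=(\xi'')^{-1/2}$. Our condition is
$$q\mapsto\min\{\psi(q),\,1-q\}\ \text{ is concave on }[0,1]. \tag{C}$$
It holds exactly when $\tau$ vanishes on $[0,q_*]$ and is nondecreasing afterwards. Indeed, such a $\tau$ forces $\phi=\min\{\psi,1-q\}$, and $\phi$ is always concave. Conversely, under (C) this choice of $\phi$ satisfies the characterization of the minimizer. In particular, $q_*$ is then the first point where $\psi(q)\ge1-q$.

**Theorem 1.** *We have $\mathrm{mmse}_N(t)\to\mathrm{mse}_{\rm alg}(t)$ for every $t>0$ if and only if* (C) *holds. In that case the limit is $1-q_t$, where $q_t$ is the unique solution in $(q_*,1)$ of*
$$\frac1{1-q}-\xi'(q)=\frac1{1-q_*}-\xi'(q_*)+t,$$
*and Algorithm 1 below comes within any $\varepsilon>0$ of this error.*

**Theorem 2.** *Suppose $\psi$ is finite, concave and nonconstant on $[0,1]$. Let $x^*$ maximize $H$ on the sphere, with ties broken uniformly. For all $t,\varepsilon>0$, there is a gradient denoiser which, given $y=x^*+z/\sqrt t$, returns $a$ with $|a-x^*|\le\varepsilon$ with probability tending to one. For every $\theta\in(0,1)$, the same is possible given only $J$ and the first $\lfloor\theta N\rfloor$ coordinates of $x^*$.*

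### A. A jump without a hard phase

The model $\xi=(q^2+q^4/12)/T^2$ has concave $\psi$, and $q_*>0$ for $T<\sqrt2$. By symmetry, its Bayes overlap is zero at $\gamma=0$. For every $\gamma>0$ the overlap exceeds $q_*$, and it is reached efficiently. Theorem 2 also applies to this model.

### B. The pure 3-spin model

For the model $\xi=q^3/(2T^2)$ of [1], condition (C) reads $T\ge2/3$, which is the tri-critical temperature found there. For $T<T_K$, Appendices C and D show that $\mathrm{mse}_{\rm alg}(t)\to1$ as $t\to0$, while the limiting Bayes error is at most $1-q_*$. Thus the hard region extends to all lower temperatures.

## IV. Message passing without planting

In a planted model, one number describes the correlation of an estimate with $x_0$. In the glass we need a function: $r(q)$ is the overlap of the estimate with a second sample whose overlap with $x_0$ is $q$.

Define an operator $L$ by
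$$Lg(0)=0,\qquad (Lg)'(q)=\phi(q)g'(q)+\int_q^1\zeta\,dg .$$
Given coefficients $b_k,c_{kl}$, consider the AMP iteration
$$a_k=b_ky+\sum_{l<k}c_{kl}w_l,\qquad w_k=\nabla H(a_k)-\sum_{l<k}c_{kl}\,\xi''(Q_{kl})\,a_l, \tag{3}$$
where the numbers $Q_{kl}$ and the functions $r_k$ are defined recursively by
$$
\begin{aligned}
r_k(q)&=b_kq+LG_k(q),\qquad G_k=\sum_{l<k}c_{kl}\,\xi'(r_l),\\
Q_{kj}&=\frac{b_kb_j}t+\sum_{l<k,\,m<j}c_{kl}c_{jm}\,\xi'(Q_{lm})+\int_0^1\big(r_k'r_j'-\phi^2G_k'G_j'\big)\,dq .
\end{aligned}\tag{4}
$$
By a triangular change of coefficients, the iterations (3) are exactly the gradient denoisers.

**Proposition 1.** *For every $\xi$, we have $\langle a_k,x_0\rangle\to r_k(1)$ and $\langle a_k,a_j\rangle\to Q_{kj}$ in $L^1$.*

Under (C), the equation $r=cL\xi'(r)$ has a continuum of solutions, $r(q)=\min(q,\bar q)$ with $c=\phi(\bar q)$ and $\bar q\le q_*$. They describe the ancestors of $x_0$, and they need no external field. The algorithm uses a weak field to slide along this family.

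> **Algorithm 1: steered message passing.**
>
> **Input:** $J$, $y$, and parameters $0<c_-<c_+<\phi(0)$, $\bar\mu\in(0,1)$, $K$.
>
> Place $(c_k,\mu_k)_{k\le K}$ at equal spacing on the broken line $(c_+,0)\to(c_+,\bar\mu)\to(c_-,\bar\mu)$.
>
> Set $a_{-1}=a_0=0$. For $k=0,\dots,K-1$, with $r_k$ and $Q$ given by (4), compute
> $$h_k=\mu_k\Big(\frac1{c_k}-\frac1{\phi(0)}\Big)-\int_0^1\zeta\,d\xi'(r_k),$$
> $$a_{k+1}=c_k\big[\nabla H(a_k)-c_{k-1}\xi''(Q_{k,k-1})\,a_{k-1}+h_k\,y\big].$$
>
> **Return** $a_K$.

This choice of $h_k$ makes the recursion for $r_k$ causal in $q$, which stabilizes it. The remaining danger is that noise accumulates along the path. A field $h$ injects noise $c^2h^2/t$, while Lemma 2 shows that it creates a margin of at least $c^2h$. A weak enough field therefore succeeds at any $t>0$.

## Conclusion

In the glass phase, a discontinuous Bayes overlap need not create a hard phase. For spherical models, condition (C) decides whether it does. Our negative result concerns gradient denoisers, and we do not prove hardness for all polynomial-time algorithms. We also make no claim about sampling, since the Lipschitz constants of our denoisers are not uniform as $\gamma\to0$. Whether Theorem 2 holds for the Sherrington–Kirkpatrick model is a natural next question.

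## Appendix A: State evolution

### 1. A priori bounds

Let $\Lambda=1+|z|+N^{-1/2}\max_p\|J^{(p)}\|_{\rm inj}$. It is convex in $(J,z)$, has bounded moments, and is below a constant $\Lambda_0$ with high probability. Below, $O(\cdot)$ hides polynomials in $\Lambda$, and $\mathrm{tr}$ is the trace divided by $N$.

For $|a|=O(1)$, the gradient $\nabla H(a)$ (in the norm $|\cdot|$) and the Hessian $\nabla^2H(a)$ (in operator norm) are $O(1)$, and are $O(1)$-Lipschitz in $a$. By induction, the iterates are $O(1)$. They are $O(1)$-Lipschitz in $y$ and in the coefficients, and $O(N^{-1/2})$-Lipschitz in $(J,z)$ for the Euclidean norm.

**Lemma 1.** *Fix $n$ and $R$. In probability, uniformly over $|u_1|,\dots,|u_n|\le R$,*
$$\mathrm{tr}\big[\nabla^2H(u_1)\cdots\nabla^2H(u_n)\big]-\sum_\pi\prod_{\{i,j\}\in\pi}\xi''(\langle u_i,u_j\rangle)\to0,$$
*where $\pi$ runs over non-crossing pairings.*

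*Proof.* For fixed points, compress the Hessians to the orthogonal complement of the $u_i$. This changes the trace by $O(1/N)$ and gives jointly GOE matrices with covariances $\xi''(\langle u_i,u_j\rangle)$. Wick's formula gives convergence at a rate independent of the points.

The Hessian is $CN^{-1/2}$-Lipschitz in $J$ for the Frobenius norm. The trace is therefore $C/N$-Lipschitz on the convex set where the normalized injective norms are at most $\Lambda_0$. A Lipschitz extension deviates from its median by a fixed amount with probability at most $e^{-cN^2}$. We conclude by a union bound over a net of $e^{O(N)}$ tuples and Lipschitz continuity in the points. ∎

### 2. The disorder given the samples

Let $\tilde H$ be an independent Hamiltonian with couplings $\tilde J$ and mixture $\sum_{p\ge2}4^{-p}q^p$. For $\eta>0$, the model $H_\eta=H+\eta\tilde H$ is generic. Its minimizer $\zeta_\eta$ tends to $\zeta$ in $L^1$ as $\eta\to0$, because the functional (1) is lower semicontinuous and strictly convex in $\phi$.

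Draw $x_0,\dots,x_{n-1}$ from the Gibbs measure of $H_\eta$, with $\eta\geq 0$. Given these samples, $(J,\tilde J,z)$ has density proportional to
$$\exp\Big(\sum_iH_\eta(x_i)-n\log Z_\eta\Big)$$
with respect to the standard Gaussian law. Since $\log Z_\eta$ is convex, this law satisfies the Gaussian Poincaré, concentration and transport inequalities [13]. They are dimension free, so they extend to the infinitely many coordinates of $\tilde J$ by truncation. We draw two consequences.

(i) By the Poincaré inequality and rotation invariance, overlaps among the iterates, $z$ and $x_0$ concentrate around their means. The overlap of an iterate with $x_1$ concentrates around a function of $q_{01}$.

(ii) Given $x_0$, the logarithm of the ratio of the densities at $\eta$ and at $0$ is at most $2\eta\max|\tilde H|$. The relative entropy is thus at most $C\eta N$. By the transport inequality, the two laws can be coupled at mean squared distance $C\eta N$. Under this coupling, any $O(N^{-1/2})$-Lipschitz observable changes by $O(\sqrt\eta)$ in $L^1$.

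### 3. Proof of Proposition 1

The recursion (4) is continuous in $\zeta\in L^1$. By (ii), it therefore suffices to treat samples from $H_\eta$ with $\eta>0$. The algorithm still uses only $H$, and (4) is formed with $\xi$ and $\zeta_\eta$. We write $\zeta$ for $\zeta_\eta$, and extend functions by zero to negative overlaps.

Put $g_k=\xi'(r_k)$. We prove by induction on $k$ that, for $i\in\{0,1\}$ and $l\le k$,
$$\langle w_k,z\rangle\to0,\qquad \langle w_k,x_i\rangle-Lg_k(q_{0i})\to0,\qquad \langle w_k,w_l\rangle\to\xi'(Q_{kl})+\int_0^1\zeta\,d(g_k\,Lg_l). \tag{5}$$
With $s_k(q)=\int_q^1\zeta\,dg_k$ we have $\zeta(Lg_l)'=-(\phi s_l)'$. Integration by parts turns the last integral in (5) into
$$\int\big[s_k(Lg_l)'+\phi\, s_l\,g_k'\big]=\int\big[(Lg_k)'(Lg_l)'-\phi^2g_k'g_l'\big].$$
Hence (5) for indices below $k$ gives $\langle a_j,a_{j'}\rangle\to Q_{jj'}$ and $\langle a_j,x_i\rangle-r_j(q_{0i})\to0$ for $j,j'\le k$. We assume this and prove (5) at $k$.

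*Responses.* Write $H=\sum_\alpha J_\alpha e_\alpha$. Differentiating (3) in $J_\alpha$ at fixed $y$ gives
$$\partial_\alpha a_k=\sum_lM_{kl}\nabla e_\alpha(a_l),\qquad \partial_\alpha w_k=\sum_lW_{kl}\nabla e_\alpha(a_l),$$
where
$$M_{kl}=\sum_{j<k}c_{kj}W_{jl},\qquad W_{kl}=\delta_{kl}I+\nabla^2H(a_k)M_{kl}-\sum_{j<k}c_{kj}\xi''(Q_{kj})M_{jl}.$$
By Lemma 1, limiting traces are vacuum expectations on a full Fock space [14]. There $\nabla^2H(a_j)$ is replaced by the sum of the creation and annihilation operators of a vector $f_j$, with $(f_i,f_j)=\xi''(Q_{ij})$.

If $\Omega$ is the vacuum, then $W_{kl}\Omega=\delta_{kl}\Omega+f_k\otimes M_{kl}\Omega$. This follows by induction, since the annihilation term cancels the last sum in $W_{kl}$. Therefore $\mathrm{tr}\,W_{kl}\to\delta_{kl}$, and $\mathrm{tr}\,M_{kl}\to c_{kl}$ for $l<k$.

*Integration by parts.* Differentiate $\sum_\alpha e_\alpha(a)e_\alpha(a')=N\xi(\langle a,a'\rangle)$. For vectors and a matrix $M$ of size $O(1)$, we get
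$$
\begin{aligned}
\textstyle\sum_\alpha e_\alpha(x)\nabla e_\alpha(a)&=\xi'(\langle a,x\rangle)\,x,\\
\textstyle\sum_\alpha\langle\nabla e_\alpha(a),M\nabla e_\alpha(a')\rangle&=\xi'(\langle a,a'\rangle)\,\mathrm{tr}M+O(1/N),\\
\textstyle\sum_\alpha\langle v,\nabla^2e_\alpha(a)M\nabla e_\alpha(a')\rangle&=\xi''(\langle a,a'\rangle)\langle v,a'\rangle\,\mathrm{tr}M+O(1/N).
\end{aligned}
$$
Let $v\in\{z,x_0,w_l\}$ with $n=1$ and $\omega=1$, or let $v=x_1$ with $n=2$ and $|\omega(q_{01})|\le1$. Apply Gaussian integration by parts to $\mathbb E[\omega\langle\nabla H(a_k),v\rangle]$. By the third identity, the derivative of $a_k$ produces the Onsager term of (3). The derivatives of $v$ and of the Gibbs weights leave
$$\mathbb E[\omega\langle w_k,v\rangle]=\mathbf 1_{v=w_l}\,\xi'(Q_{kl})+\mathbb E\,\omega\Big[\sum_{j<n}g_k(q_{0j})\langle x_j,v\rangle-n\,g_k(q_{0n})\langle x_n,v\rangle\Big]+o(1). \tag{6}$$

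We evaluate (6) using $F(1)-\int F\,d\zeta=\int\zeta\,dF$, and write $g=g_k$. For $v=z$ the limit is $0$. For $v=x_0$ it is $\int\zeta\,d(s\,g(s))=Lg(1)$.

For $v=x_1$, put $q=q_{01}$. Ultrametricity gives
$$g(q_{02})\,q_{12}=g(q_{02})\,(q_{02}\wedge q)+g(q)\,(q_{12}-q)_++o(1).$$
Identity (2) extends to continuous functions $F(q_{01},\cdot)$ by polynomial approximation. So the bracket in (6) may be replaced by
$$g(1)q+g(q)-q\,g(q)-\int g(s)(s\wedge q)\,d\zeta(s)-g(q)\big(1-q-\phi(q)\big).$$
This equals $\phi(q)g(q)+\int\zeta\,d_s[g(s)(s\wedge q)]$. It vanishes at $q=0$ and has derivative $(Lg)'$, so it is $Lg(q)$. Since $\omega$ is arbitrary and may depend on $N$, (i) gives $\langle w_k,x_1\rangle-Lg(q_{01})\to0$.

Finally, $v=w_l$ in (6) gives the last limit in (5). The moment bounds on $\Lambda$ give convergence in $L^1$. ∎

## Appendix B: Analysis of Algorithm 1

Assume (C). Then $\xi''\le\phi^{-2}$, with equality on $[0,q_*)$. Write $\phi_0=\phi(0)$.

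### 1. Stationary profiles

For $0<c<\phi_0$ and $0\le\mu<1$, put $s=\mu(1/c-1/\phi_0)$. One step of Algorithm 1 acts on $v=r'$ by
$$(\mathcal Tv)(q)=c\Big[\phi(q)\,\xi''(r)\,v+s-\int_0^q\zeta\,\xi''(r)\,v\Big]. \tag{7}$$
We obtain a fixed point from any solution of
$$r'=\frac{c\sigma}{1-A},\qquad \sigma'=-\zeta(q)\,\xi''(r)\,r',\qquad A=c\,\phi(q)\,\xi''(r), \tag{8}$$
with $r(0)=0$ and $\sigma(0)=s$. The associated field is $h=\sigma(1)$. Put $\rho=r(1)$.

**Lemma 2.** *The solution exists on $[0,1]$. With $e=(1-\mu)(\phi_0-c)$, it satisfies*
$$A\le\frac c{\phi(r)}\le\frac c{c+e},\qquad 0\le h\le\min\Big\{s,\ \frac1c-\frac1{\phi(\rho)}+\tau(\rho)\Big\},$$
*and*
$$c^2\xi'(\rho)+\int_0^1(1-A^2)\,r'^2\,dq\le\rho-c^2h. \tag{9}$$

*Proof.* While $A<1$, the equation for $\sigma$ is linear and homogeneous. So $\sigma$ is nonnegative and nonincreasing, and $r'\ge0$. Define
$$U=c+c\,\phi(q)\sigma,\qquad V=1/c-\sigma .$$
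Then $U'=-\zeta r'$ and $V'=\zeta\xi''(r)r'$, with
$$U(0)=(1-\mu)c+\mu\phi_0,\qquad V(0)=\frac{1-\mu}c+\frac\mu{\phi_0}.$$

As long as $r(q)\le q$, we have
$$(\phi(r)-U)'=(\zeta(q)-\zeta(r))\,r'\ge0. \tag{10}$$
Hence $\phi(r)\ge U+e\ge c+e$, and $A\le c\phi(q)/\phi(r)^2\le c/\phi(r)$. At a point where $r(q)=q$,
$$c\sigma=(U-c)/\phi(q)<1-c/\phi(q)\le1-A,$$
so $r'<1$ there. Thus $r\le q$ persists, and the solution exists on $[0,1]$.

Since $\tau'$ vanishes where $\zeta<1$, we have $(1/\phi-\tau)'=\zeta\xi''$. Therefore
$$\big(V-1/\phi(r)+\tau(r)\big)'=(\zeta(q)-\zeta(r))\,\xi''(r)\,r'\ge0 .$$
The initial value is positive, so $V\ge1/\phi(r)-\tau(r)$. At $q=1$ this is the bound on $h$. For $q<q_*$ it gives
$$V\ge1/\phi(r)\ge\xi''(r)\,U. \tag{11}$$

For (9), use $(1-A)r'=c\sigma=1-cV$ and $c\sigma A=c\,\xi''(r)(U-c)$. They give
$$c^2\xi'(\rho)+\int(1-A^2)r'^2\,dq=\rho+c\int\big(\xi''(r)U-V\big)\,dr. \tag{12}$$
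Now $d(UV)=\zeta(q)\,(\xi''(r)U-V)\,dr$, and by (11) the bracket is nonpositive wherever $\zeta<1$. So the last integral in (12) is at most $U(1)V(1)-U(0)V(0)$. Here $U(1)V(1)=1-ch$, and $U(0)V(0)\ge1$ by Cauchy–Schwarz. ∎

**Lemma 3.** *As $\mu\uparrow1$, $\phi(\rho)\to c$ uniformly for $c$ in compact subsets of $(0,\phi_0)$.*

*Proof.* Let $(c_n,\mu_n)\to(c,1)$. Define $\bar q$ by $\phi(\bar q)=c$, and put $q^\circ=\min(\bar q,q_*)$. For $\mu=1$, the pair $r=q$, $\sigma=1/c-1/\phi$ solves (8) on $[0,q^\circ)$ with $A<1$.

Fix $q'<q^\circ$, or $q'=0$ if $q^\circ=0$. By continuous dependence on parameters, $r_n(q')\to q'$ and $(\phi(r_n)-U_n)(q')\to0$.

The factor $\zeta(q)-\zeta(r)$ in (10) is at most one, and vanishes once $r\ge q_*$. Also $r_n\le\bar q+o(1)$, because $\phi(r_n)\ge c_n$. Integrating (10) over $[q',1]$ gives $0\le\phi(\rho_n)-c_n\le q^\circ-q'+o(1)$. Let $q'\uparrow q^\circ$. ∎

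### 2. Following the profiles

**Proposition 2.** *Under* (C), *Algorithm 1 achieves limiting error at most $1-q_t+\varepsilon$ for suitable parameters.*

*Proof.* On $[q_*,1)$, the function $\tau$ is analytic, nondecreasing and unbounded, hence strictly increasing. The equation for $q_t$ is $\tau(q_t)=t$.

Choose $\bar q\in(q_*,q_t)$ close to $q_t$ and set $c_-=\phi(\bar q)$. Choose $c_+$ with $1/c_+-1/\phi_0\le t$. By Lemmas 2 and 3, for $\bar\mu$ near one we have $h\le t$ along the whole broken line, and $\rho$ is close to $\bar q$ at its end. By compactness, $c/(c+e)\le\bar A<1$ along the line.

At a fixed point, the derivative of (7) is multiplication by $A$ plus a Volterra operator with bounded kernel. In the norm $\sup_qe^{-\lambda q}|v(q)|$, its norm is at most $\bar A+C/\lambda$, which is less than one for large $\lambda$. Thus $\mathcal T$ contracts a ball around the fixed point, with radius and rate uniform along the line.

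The fixed point is continuous in $(c,\mu)$ and equals $r_0'=0$ at the start. Consequently $r_k'$ and $h_k$ stay within $o_K(1)$ of their stationary values, uniformly in $k\le K$.

Let $\rho_k$ be the stationary value of $\rho$ at step $k$, and put $\Delta_k=Q_{kk}-\rho_k$. From (4), (9) and $h\le t$,
$$\Delta_{k+1}\le c_k^2\big[\xi'(\rho_k+\Delta_k)-\xi'(\rho_k)\big]+o_K(1).$$
We have $\Delta_0=0$ and $c_k^2\xi''(\rho_k)\le\bar A^2$. So for any small $\delta>0$ and large $K$, induction gives $\Delta_k\le\delta$ for all $k$. The limiting error is
$$1-2r_K(1)+Q_{KK}\le1-\rho_K+\delta+o_K(1).\qquad∎$$

## Appendix C: Bayes optimal inference

Let $I(t)$ be the mutual information between $x_0$ and $y$ given the disorder. The I-MMSE identity [15] states that $I(t)=\frac N2\int_0^t\mathrm{mmse}_N$.

**Lemma 4.** *For every $\xi$ and $t>0$, $\limsup_N\mathrm{mmse}_N(t)\le1-q_*$.*

*Proof.* First consider $H_\eta$, with top overlap $q_\eta$. Choose a small $\varepsilon>0$ such that $q_\eta-\varepsilon$ is not an atom, and let $a>0$ be the Parisi mass above it.

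By (2), the probability that $q_{0j}\le q_\eta-\varepsilon$ for all $1\le j\le n$ tends to $\prod_{j\le n}(1-a/j)$. This vanishes as $n\to\infty$. Hence the Gibbs mass of $\{x:\langle x,x_0\rangle>q_\eta-\varepsilon\}$ is bounded away from zero in probability.

Draw $n$ samples and average those with $\langle y,x_j\rangle>q_\eta-2\varepsilon$. Note that $\langle y,x_j\rangle=q_{0j}+o(1)$. For large $n$, with probability close to one, at least $1/\varepsilon$ samples are selected. Each has $q_{0j}\ge q_\eta-3\varepsilon$, and their mutual overlaps are at most $q_\eta+\varepsilon$. The average then has squared error at most $1-q_\eta+8\varepsilon$. Thus $I_\eta(t)\le Nt(1-q_\eta)/2+o(N)$.

Next, write
$$I(t)=\mathbb E\Big[t\,y\cdot x_0-\log\int e^{ty\cdot x}dP_0(x)\Big].$$
The bracket is $O(\sqrt N)$-Lipschitz in $(J,z)$, and changes by at most $2\eta\max|\tilde H|$ under the perturbation. By (ii) of Appendix A, $|I_\eta-I|\le C\sqrt\eta\,N$. Since $\liminf_{\eta\to0}q_\eta\ge q_*$ and $\mathrm{mmse}_N(t)\le2I(t)/(Nt)$, the lemma follows. ∎

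**Lemma 5.** *Suppose $\tau=0$ on $[0,q_*]$. Put $\bar\tau(q)=\max_{[0,q]}\tau$ and $q_t=\inf\{q:\tau(q)>t\}$. Every subsequential pointwise limit $m$ of the monotone functions $\mathrm{mmse}_N$ satisfies*
$$\int_0^\infty\big[1-q_t-m(t)\big]\,dt=\int_0^1(\bar\tau-\tau)\,dq. \tag{13}$$

*Proof.* Let $u$ be the uniform measure. Let $u_y$ and $P_y$ be the tilts of $u$ and $P_0$ by $e^{ty\cdot x}$. Then
$$I(t)=\mathbb E\log\frac{du_y}{du}(x_0)+\mathbb E\,\mathrm{KL}(P_y\|u_y)-\mathbb E\,\mathrm{KL}(P_0\|u).$$

Since $x_0$ is marginally uniform, the first term is the mutual information for the uniform prior, namely $\frac N2\log(1+t)+o(N)$.

By Jensen's inequality, the second term is at most $\mathbb E[H(x_0)-H(x')]$ with $x'\sim u_y$. This is $O(N/\sqrt t)$, because $\mathbb E|x_0-x'|^2\le2/t$.

For the third term, differentiating (1) in the inverse temperature gives the mean energy $N\int\xi''\phi+o(N)$. Since $\xi''\phi=1/\phi$ on $[0,q_*)$, we get
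$$\frac2N\,\mathbb E\,\mathrm{KL}(P_0\|u)\to-\log(1-q_*)+\int_{q_*}^1(1-q)\,\xi''\,dq=\int_0^1\Big[\frac q{1-q}-\tau\Big]dq .$$
So $\int_0^\infty[(1+t)^{-1}-m(t)]\,dt$ equals the last integral. On the other hand,
$$\int_0^t\Big[\frac1{1+s}-(1-q_s)\Big]ds=\int_0^1\Big[\frac q{1-q}\wedge t-\bar\tau\wedge t\Big]dq\ \xrightarrow[t\to\infty]{}\ \int_0^1\Big[\frac q{1-q}-\bar\tau\Big]dq .$$
Subtracting gives (13). ∎

*Proof of Theorem 1 when* (C) *holds.* Proposition 2 gives $m\le\mathrm{mse}_{\rm alg}\le1-q_t$, and the right side of (13) is zero. Hence $m=1-q_t$ almost everywhere. Since $m$ is monotone and $q_t$ is continuous, equality holds for all $t>0$ and every subsequential limit. ∎

## Appendix D: The hard phase

Let $S\subset[0,1]$ contain $0$ and $1$, and let $\varrho$ be increasing on $S$ with $\varrho(0)=0$. For $f(0)=0$, define $\|f\|_\varrho^2=\sup\sum(\Delta f)^2/\Delta\varrho$, the supremum being over finite partitions of $S$. On intervals where $\varrho'>0$, this is $\int f'^2/\varrho'$.

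**Lemma 6.** *Suppose that for every $b\in\mathbb R$ and every Lipschitz $G$ with $G(0)=0$, the function $r=bq+LG$ satisfies*
$$\|G\|^2_{\xi'\circ\varrho}+\frac{b^2}t+\int_0^1\big(r'^2-\phi^2G'^2\big)\ge\|r\|_\varrho^2. \tag{14}$$
*Then $\mathrm{mse}_{\rm alg}(t)\ge1-\varrho(1)$.*

*Proof.* We show by induction on the number of iterates that
$$\Big\|\sum\lambda_lr_l\Big\|^2_\varrho\le\sum\lambda_l\lambda_mQ_{lm}\qquad\text{for all }\lambda.$$
This says that the block kernel with entries $Q_{lm}$, $r_l(q)$ and $\varrho(q\wedge q')$ is positive semidefinite. By the Schur product theorem, it remains so after applying $\xi'$ entrywise. Therefore
$$\Big\|\sum c_l\,\xi'(r_l)\Big\|^2_{\xi'\circ\varrho}\le\sum c_lc_m\,\xi'(Q_{lm}).$$
Any linear combination that includes the next iterate has the form $by+\sum c_lw_l$, so (4) and (14) complete the induction. In particular $r_K(1)^2\le\varrho(1)Q_{KK}$, which gives $1-2r_K(1)+Q_{KK}\ge1-\varrho(1)$. ∎

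*Proof of Theorem 1 when* (C) *fails.* There are two cases.

**Case 1: $\tau=0$ on $[0,q_*]$, but $\tau$ is not monotone.** Take any $\hat q$ with $\tau(\hat q)>t$. Let $S=[0,q_*]\cup\{1\}$, with $\varrho(q)=q$ on $[0,q_*]$ and $\varrho(1)=\hat q$.

The contributions of $[0,q_*]$ to (14) cancel, because $\phi^2\xi''=1$ there. On $[q_*,1]$, put $\sigma=b+G(1)-G$. Then $r'=-(\phi\sigma)'$ and $r'^2-\phi^2G'^2=-(\phi\sigma^2)'$. With $\sigma_*=\sigma(q_*)$, inequality (14) becomes
$$\frac{(\sigma_*-b)^2}{\xi'(\hat q)-\xi'(q_*)}+\frac{b^2}t+(1-q_*)\sigma_*^2\ge\frac{(1-q_*)^2\sigma_*^2}{\hat q-q_*}.$$
By Cauchy–Schwarz and $\tau(\hat q)>t$, the first two terms sum to at least
$$\frac{\sigma_*^2}{\xi'(\hat q)-\xi'(q_*)+t}\ge\frac{(1-\hat q)(1-q_*)}{\hat q-q_*}\,\sigma_*^2 .$$
This proves (14). Thus $\mathrm{mse}_{\rm alg}(t)\ge1-q_t$ for every $t$. The right side of (13) is now positive, so $m(t)<\mathrm{mse}_{\rm alg}(t)$ for some $t$.

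**Case 2: $\tau$ does not vanish identically on $[0,q_*]$.** We first note that $\min\Theta=0$. Let $q_0$ be the bottom of the support. If $q_0>0$, then $\tau$ is concave on $[0,q_0]$ and vanishes at both ends, so $\Theta(q_0)\ge\Theta(0)$.

Let $[0,q_1]$ be the maximal initial interval on which $\Theta=0$, so that $q_1<q_*$. We claim that $\psi>\phi$ on some interval $(q_1,q_2]$ with $q_2<q_*$.

This is clear if $\xi''(q_1)=0$. Otherwise $\psi$ is analytic near $q_1$, hence convex or concave on some $[q_1,q_1+\delta]$. Note that $\Theta''$ has the sign of $\psi-\phi$.

- If $\psi$ is convex, so is $\psi-\phi$, which therefore has constant sign just to the right of $q_1$.
- If $\psi$ is concave, no component of $\{\Theta>0\}$ lies inside this interval. On such a component $\phi$ would be affine, and $\psi-\phi$ would be concave and nonnegative at both ends. Then $\Theta$ would be convex there, which is impossible. Hence $\Theta>0$ just to the right of $q_1$. There $\phi$ is affine, so $\psi-\phi$ has constant sign near $q_1$ by analyticity.

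The sign must be positive, since $\Theta(q_1)=\Theta'(q_1)=0$, $\Theta\ge0$, and $q_1$ is maximal. This proves the claim.

Take $S=[0,1]$, with $\varrho'=1$ on $[0,q_2]$ and $\varrho'=\varepsilon e^{-\lambda q}$ afterwards. The part of (14) on $[0,q_2]$ holds because $\psi\ge\phi$ there.

Choose $\phi(q_2)<\kappa_1<\kappa_2<\psi(q_2)$, and let $\|\cdot\|$ be the norm of $L^2([q_2,1],e^{\lambda q}dq)$. By Young's inequality, the operator $G'\mapsto\int_q^1\zeta G'$ has norm at most $2/\lambda$. So for a large fixed $\lambda$,
$$\|r'\|^2\le\kappa_1^2\|G'\|^2+Cb^2 .$$
For small $\varepsilon$ we have $\psi(\varrho)\ge\kappa_2$. The contribution of $[q_2,1]$ to the left side of (14), minus the right side, is then at least
$$\Big(\frac{\kappa_2^2-\kappa_1^2}\varepsilon-1\Big)\|G'\|^2+\Big(\frac1t-\frac C\varepsilon\Big)b^2 .$$
Take $\varepsilon$ small, and then $t\le\varepsilon/C$. Lemma 6 gives $\mathrm{mse}_{\rm alg}(t)\ge1-q_2-\varepsilon>1-q_*$. By Lemma 4, this exceeds the Bayes error. If $\xi''(0)=0$, we may take $q_2$ arbitrarily small, so $\mathrm{mse}_{\rm alg}(t)\to1$ as $t\to0$. ∎

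## Appendix E: Zero temperature

We prove Theorem 2. Let $P_\beta$ be the Gibbs measure of $\beta H$, and put $\psi_1=\psi(1)$.

### 1. One denoiser for all low temperatures

**Lemma 7.** *For all $t,\varepsilon>0$, there is a gradient denoiser for $H$, independent of $\beta$, whose limiting error on samples from $P_\beta$ is at most $\varepsilon^2$ for all large $\beta$.*

*Proof.* The mixture $\beta^2\xi$ satisfies (C). Rescaling the coefficients in Proposition 1 shows that (3) obeys (4) with $\phi=\min\{\psi,\beta(1-q)\}$ and $\zeta=-\phi'$.

Parametrize the graph of $\phi$ by $q-\phi$. Regard $r_k'$ and $G_k'$ as functions on this curve, and read $\zeta\,dG$ as $-G'\,d\phi$. As $\beta\to\infty$, the curve converges, with its derivative in $L^1$, to the graph of $\psi$ followed by the vertical segment from $(1,\psi_1)$ to $(1,0)$. For fixed coefficients, $r_k(1)$ and $Q_{kl}$ converge as well. We freeze the Onsager coefficients at their limits, at a cost $o_\beta(1)$. It remains to analyse Algorithm 1 on the limiting curve, with $c_->\psi_1$ close to $\psi_1$.

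On the graph of $\psi$, the bounds on $A$, the relations (10)–(12) and the formula for $d(UV)$ hold as before, with $\tau=0$. As in Lemma 3, $r(q')\to q'$ when $\mu\uparrow1$ and $\psi(q')>c$, while always $\psi(\rho)\ge c$. So $\delta=\psi(\rho)-c$ is uniformly small on the broken line when $c_+$ is near $\psi(0)$ and $\bar\mu$ is near one.

On the vertical segment, $r=\rho$ is constant and $A$ decreases. Moreover $d\sigma=B\,dU$, where $B=\xi''(\rho)$. At the end of the segment, $U=c$ and $\sigma=h\geq 0$. If $U=c+\omega$ at the corner, then
$$\omega=c\,\psi_1(h+B\omega).$$
Since $c\psi_1B\le\psi_1/c_-<1$, we get $\omega\le Ch$, with $C$ depending only on $\xi$ and $c_-$. Also $1-c^2B\le2\delta/c$, and (11) gives $h\le\delta/c^2$. For small $\delta$, the value of $UV$ at the corner is therefore
$$(c+\omega)\Big(\frac1c-h-B\omega\Big)\le1-ch+\frac\omega c\,(1-c^2B)\le1-\frac{ch}2 .$$

Let $D=\max|\psi'|$. By (11) and the formula for $d(UV)$, the last integral in (12) is at most $-ch/(2D)$. Thus (9) holds with margin $c^2h/(2D)$ in place of $c^2h$. For small $\delta$ this is at least $c^2h^2/t$.

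The proof of Proposition 2 now applies on the limiting curve. It gives error at most $1-\rho+o(1)$, and $\rho$ is as close to one as we wish. ∎

### 2. The weight of the ground state

**Lemma 8.** *For all $\eta,\kappa>0$ and all large $\beta$, with high probability $P_\beta(|x-x^*|\le2\eta)\ge e^{-\kappa N}$.*

*Proof.* We may take $\eta$ small. By Chen and Sen [16, Theorem 1 and Proposition 2], $H(x^*)/N\to E_*=\int_0^1\sqrt{\xi''}$. Their variational formula for the mixture $\xi(s^2q)$, with trial function $\psi$, gives
$$\frac{H(sx^*)}N\le\frac12\int_0^1\Big[s^4\xi''(s^2q)\,\psi+\frac1\psi\Big]dq+o(1),$$
with equality at $s=1$. Both sides have bounded second derivative in $s$, so their first derivatives at $s=1$ agree in the limit. Writing $\nabla H(x^*)=\lambda x^*$, we obtain $\lambda\to2/\psi_1$.

Let $M\succeq0$ be the restriction of $\lambda-\nabla^2H(x^*)$ to the tangent space. By Lemma 1, its limiting spectral law is the semicircle on $[0,4/\psi_1]$. The mean of the logarithm under this law is $\frac12-\log\psi_1$.

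For tangent $v$ with $|v|\le\eta$, Taylor's formula gives
$$H\big(\sqrt{1-|v|^2}\,x^*+v\big)\ge H(x^*)-\tfrac12\,v\cdot(M+C\eta)v .$$
For large $\beta$, the Gaussian with precision $\beta(M+C\eta)$ has at least half its mass in $\{|v|\le\eta\}$. The sphere has area $(2\pi e)^{N/2}e^{o(N)}$. Hence the ball contributes to the partition function at least
$$\exp N\Big[\beta E_*+\frac12\log\frac{\psi_1}\beta-\frac34-o_\eta(1)-o_N(1)\Big].$$

On the other hand, $\beta(1-q_*)=\psi(q_*)\to\psi_1$, so the free entropy (1) equals
$$\beta\int_0^{q_*}\!\sqrt{\xi''}+\frac{\beta^2}2\int_{q_*}^1(1-q)\,\xi''+\frac12\log(1-q_*)=\beta E_*+\frac12\log\frac{\psi_1}\beta-\frac34+o_\beta(1).$$
Comparing the two expressions proves the lemma. ∎

### 3. Proof of Theorem 2

Take the denoiser $a$ of Lemma 7, and put $\mathrm{err}(x)=|a(J,x+z/\sqrt t)-x|$. On $\{\Lambda\le\Lambda_0\}$, this function is $C$-Lipschitz in $x$ and $CN^{-1/2}$-Lipschitz in $(J,z)$, with $C$ independent of $\beta$.

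Given $x_0\sim P_\beta$, the law of $(J,z)$ satisfies Gaussian concentration, by Appendix A. A Lipschitz extension of $\mathrm{err}(x_0)$ has median at most $2\varepsilon$. Therefore
$$\mathbb P\big(\mathrm{err}(x_0)>3\varepsilon,\ \Lambda\le\Lambda_0\big)\le2e^{-2\kappa N},$$
with $\kappa>0$ independent of $\beta$. By Markov's inequality, $P_\beta(\mathrm{err}>3\varepsilon)<e^{-\kappa N}$ with high probability over $(J,z)$.

Now choose $\beta$ large enough for Lemma 8. Some point within $2\eta$ of $x^*$ then has $\mathrm{err}\le3\varepsilon$, so $\mathrm{err}(x^*)\le3\varepsilon+2C\eta$. This proves the first statement.

For pinning, let $y'=\theta^{-1}(x^*_1,\dots,x^*_{\lfloor\theta N\rfloor},0,\dots,0)$. Since $x^*$ is uniform on the sphere, $\langle y',x^*\rangle\to1$ and $|y'|^2\to1/\theta$.

Apply to $(J,y')$ a uniformly random rotation that fixes $x^*$. The error does not change, because the denoiser is equivariant. Given $x^*$, the rotated disorder has its original law and is independent of the rotation. The rotated $y'$ can be coupled within $o(1)$ of $x^*+z/\sqrt t$, where $t=\theta/(1-\theta)$. The first statement and Lipschitz continuity in $y$ finish the proof. ∎
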